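\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\dm}{\mathsf{d_{max}}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{remark}[theorem]{\bf Remark}

\begin{document}

\title{A Short Proof of Separation for the Time-Asynchronous Gaussian Multiple Access Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ correlated discrete memoryless sources sent over a Gaussian multiple access relay channel. The encoders have unknown delays of at most $\dm(n)$ symbols, where $\dm(n)\to\infty$ and $\dm(n)/n\to0$ as the block length $n$ grows. Saffar, Badiei Khuzani and Mitran proved an outer bound for all channel gains, and showed that separate source and channel coding attains it when the links to the relay are strong enough. We give a simpler proof of this theorem. Their converse uses an auxiliary cyclic channel, a Fourier transform and estimates on three frequency bands. We replace all of these by one elementary entropy inequality, applied to the average of the delay matrices. Achievability, under the same gain conditions, is proved in full, and the Slepian--Wolf theorem is the only coding theorem we quote.
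\end{abstract}

\section{Introduction}

Transmitters that observe correlated data can send correlated waveforms, which add coherently at a receiver. This is one reason why joint source-channel coding can outperform separate coding on a multiple access channel (MAC) \cite{CES}. Coherent combining, however, needs a common reference in phase and time, and distributed nodes often lack one. It is natural to ask whether separate coding then becomes optimal.

For unknown phases, Abi Abdallah, Knopp and Caire \cite{AKC} showed that it does on the Gaussian MAC. Separation theorems for the multiple access relay channel (MARC) and related networks followed in \cite{MDG}, \cite{SAM}, under conditions on the gains. These converses are short because averaging over the phases cancels every cross term in the received power. For unknown delays and independent messages, Cover, McEliece and Posner \cite{CMP} showed that delays which are small relative to the block length do not reduce the capacity region of a MAC.

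Correlated sources with unknown delays were treated by Saffar, Badiei Khuzani and Mitran \cite{SKM}, who extended an earlier two-user result to the $K$-user Gaussian time-asynchronous MARC (TA-MARC); see also \cite{Thesis}. Here a bound on the received power does not suffice, since slowly varying waveforms remain coherent after a shift. The converse in \cite{SKM} first compares the channel with a cyclic one. It then takes a discrete Fourier transform, bounds a Dirichlet kernel, and treats three frequency bands separately, with a cutoff tuned to the delay spread. We know of no simpler proof in the literature.

In this paper, we prove the separation theorem \cite[Thm.~10]{SKM} without these steps. As in \cite{SKM}, we draw the delays at random and use the fact that the relay's codeword does not depend on the relay's own delay. We then split each delayed codeword into its average over that delay and a remainder. The remainders are exactly orthogonal, so their powers add. The averages all pass through one matrix, whose squared Frobenius norm is $n/(\dm+1)=o(n)$. They may carry much power, but a short inequality shows that their contribution to the entropy bound vanishes. The result is an explicit outer bound at every block length.

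The simplification lies in the converse. For achievability we keep the scheme outlined in \cite{SKM}, which combines block Markov decode-and-forward \cite{CE}, backward decoding for the MARC \cite{SKMa}, and the search over shifts of \cite{CMP}. We supply a complete error analysis, in which one test and one Gaussian integral serve both receivers.

Section~\ref{sec:model} gives the model and the entropy inequality. Sections~\ref{sec:converse} and~\ref{sec:ach} prove the converse and achievability. Section~\ref{sec:sep} assembles the separation theorem, and Section~\ref{sec:concl} concludes.

\section{Problem Statement and a Key Lemma}\label{sec:model}

{\em Notation}: Logarithms are natural, and $[a,b]=\{a,\dots,b\}$. We write $|x|$ for the Euclidean norm of a vector, $\|X\|=(\E|X|^2)^{1/2}$ for a random vector or scalar, and $\|A\|_F=(\sum_{i,j}|A_{ij}|^2)^{1/2}$ for a matrix. The source nodes are $1,\dots,K$, and the relay is node $K+1$. For $\mS\subseteq[1,K]$, put $\mS^c=[1,K]\setminus\mS$, $\mS^+=\mS\cup\{K+1\}$, $U_\mS=(U_\ell)_{\ell\in\mS}$ and $R_\mS=\sum_{\ell\in\mS}R_\ell$.

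We use the model of \cite{SKM}, in matrix form. The source block $U^n=(U_1^n,\dots,U_K^n)$ consists of $n$ independent copies of a tuple $(U_1,\dots,U_K)$ with values in a finite set $\mathcal U$. Let $\dm=\dm(n)$ and $m=n+\dm$. For $t\in[0,\dm]$, let $T_t:\mathbb C^n\to\mathbb C^m$ be the isometry that puts $t$ zeros before a vector and $\dm-t$ zeros after it. Given inputs $X_\ell\in\mathbb C^n$ and delays $d\in[0,\dm]^{K+1}$, the destination $\sD$ and the relay $\sR$ observe
\begin{align}
Y_r=\sum_{\ell=1}^{K+1}g_{\ell r}T_{d_\ell}X_\ell+Z_r,\qquad r\in\{\sD,\sR\}.
\end{align}
The gains $g_{\ell r}$ are fixed complex numbers, with $g_{(K+1)\sR}=0$. The entries of $Z_\sD$ and $Z_\sR$ are $\mathcal{CN}(0,N)$, independent of each other and of $U^n$. Time indices start at $0$.

\begin{definition}\label{def:code}
A code of length $n$ consists of encoders $X_\ell=f_\ell(U_\ell^n)$ for $\ell\le K$, relay functions
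\begin{align}\label{eq:relay}
X_{K+1}[i]=f_{K+1,i}(Y_\sR[0],\dots,Y_\sR[i-1]),\qquad i\in[0,n-1],
\end{align}
and a decoder that estimates $U^n$ from $(Y_\sD,d)$. The inputs must satisfy $\|X_\ell\|^2\le nP_\ell$ for all $\ell\in[1,K+1]$.
\end{definition}

\begin{definition}
Let $P_e^n$ be the error probability of a code, maximized over $d\in[0,\dm]^{K+1}$. The source {\em can be reliably sent} if some sequence of codes has $P_e^n\to0$.
\end{definition}

For $\mJ\subseteq[1,K+1]$ and $\mS\subseteq[1,K]$, define
\begin{align}
p_{\ell r}=|g_{\ell r}|^2P_\ell,\qquad p_r(\mJ)=\sum_{\ell\in\mJ}p_{\ell r},\qquad C(\mS)=\log\Big(1+\frac{p_\sD(\mS^+)}{N}\Big).
\end{align}

The key lemma is a variant of the Gaussian maximum entropy bound, in which we average standard deviations instead of variances. Its proof uses only textbook inequalities.

\begin{lemma}\label{lem:key}
Let $A$ be a fixed $m\times n$ matrix, with $m\ge n$. Let $W\in\mathbb C^m$ and $V\in\mathbb C^n$ be arbitrarily dependent random vectors with finite second moments, such that $Y=W+AV$ has a density. Then
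\begin{align}
h(Y)\le m\log\left[\pi e\left(\frac{\|W\|}{\sqrt m}+\frac{\|A\|_F\|V\|}{m}\right)^2\right].
\end{align}
\end{lemma}

\begin{IEEEproof}
Unitary changes of coordinates in $\mathbb C^m$ and $\mathbb C^n$ preserve the entropy and all three norms. By the singular value decomposition, we may therefore assume that $Y[i]=W[i]+s_iV[i]$, where $s_i\ge0$, $\sum_i s_i^2=\|A\|_F^2$, and the second term is absent for $i\ge n$. The scalar maximum entropy bound and the concavity of the logarithm give
\begin{align*}
h(Y)\le\sum_i\log\big(\pi e\|Y[i]\|^2\big)\le m\log\Big[\pi e\Big(\frac1m\sum_i\|Y[i]\|\Big)^2\Big].
\end{align*}
By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\sum_i\|Y[i]\|\le\sum_i\|W[i]\|+\sum_is_i\|V[i]\|\le\sqrt m\,\|W\|+\|A\|_F\|V\|,
\end{align*}
and the lemma follows.
\end{IEEEproof}

\section{Converse}\label{sec:converse}

\begin{lemma}\label{lem:converse}
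For arbitrary gains, every code of length $n$ and every $\mS\subseteq[1,K]$ satisfy
\begin{align}\label{eq:finite}
H(U_\mS|U_{\mS^c})\le\frac mn\log\left[\frac1N\left(\sqrt{N+p_\sD(\mS^+)}+\frac{\sum_{\ell\in\mS^+}\sqrt{p_{\ell\sD}}}{\sqrt{\dm+1}}\right)^2\right]+\delta_n,
\end{align}
where $\delta_n=P_e^n\log|\mathcal U|+(\log2)/n$. In particular, if $\dm\to\infty$, $\dm/n\to0$ and the source can be reliably sent, then $H(U_\mS|U_{\mS^c})\le C(\mS)$.
\end{lemma}

\begin{IEEEproof}
Run the code with delays $D=(D_1,\dots,D_{K+1})$ that are uniform on $[0,\dm]$ and independent of each other, the source and the noises. Put
\begin{align*}
V_\ell=g_{\ell\sD}X_\ell,\qquad Y=Z_\sD+\sum_{\ell\in\mS^+}T_{D_\ell}V_\ell .
\end{align*}
Then
\begin{align}
nH(U_\mS|U_{\mS^c})-n\delta_n
&\stackrel{\rm(a)}{\le}I(U_\mS^n;Y_\sD|U_{\mS^c}^n,D)\nonumber\\
&\stackrel{\rm(b)}{=}h(Y|U_{\mS^c}^n,D)-h(Y|U^n,D)\nonumber\\
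&\stackrel{\rm(c)}{\le}h(Y)-h(Y|U^n,D,Z_\sR)\nonumber\\
&\stackrel{\rm(d)}{=}h(Y)-m\log(\pi eN).\label{eq:fano}
\end{align}
Here (a) is Fano's inequality, and (b) holds because $Y_\sD-Y$ is a function of $(U_{\mS^c}^n,D)$. In (c), conditioning does not increase entropy. In (d), the triple $(U^n,D,Z_\sR)$ determines all inputs and is independent of $Z_\sD$.

To bound $h(Y)$, consider the average delay matrix
\begin{align*}
A=\frac1{\dm+1}\sum_{t=0}^{\dm}T_t .
\end{align*}
Each of its $n$ columns has $\dm+1$ nonzero entries, all equal to $1/(\dm+1)$. Hence
\begin{align}\label{eq:frob}
\|A\|_F^2=\frac n{\dm+1}.
\end{align}
We have $Y=W+AV$, where
\begin{align*}
W_\ell=T_{D_\ell}V_\ell-AV_\ell,\qquad W=Z_\sD+\sum_{\ell\in\mS^+}W_\ell,\qquad V=\sum_{\ell\in\mS^+}V_\ell .
\end{align*}

Let $F_\ell=(U^n,Z_\sR,Z_\sD,D_1,\dots,D_{\ell-1})$. The vector $V_\ell$ is a function of $F_\ell$. For the relay this follows from \eqref{eq:relay}, since $Y_\sR$ does not involve $D_{K+1}$. As $D_\ell$ is independent of $F_\ell$,
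\begin{align*}
AV_\ell=\E[T_{D_\ell}V_\ell\,|\,F_\ell].
\end{align*}
Conditional expectation is an orthogonal projection. Therefore $\|W_\ell\|\le\|T_{D_\ell}V_\ell\|=\|V_\ell\|\le\sqrt{np_{\ell\sD}}$, and $W_\ell$ is orthogonal to $Z_\sD$ and to each $W_j$ with $j<\ell$, these being functions of $F_\ell$. It follows that
\begin{align}\label{eq:norms}
\|W\|^2\le mN+np_\sD(\mS^+),\qquad\|V\|\le\sqrt n\sum_{\ell\in\mS^+}\sqrt{p_{\ell\sD}}.
\end{align}
Insert \eqref{eq:frob} and \eqref{eq:norms} into Lemma~\ref{lem:key} and use $n\le m$. Together with \eqref{eq:fano}, this gives \eqref{eq:finite}. The last assertion follows by letting $n\to\infty$.
\end{IEEEproof}

\begin{remark}
The proof uses only the number of possible delays. If the code has to work only for delays in a nonempty set $\mathcal D_n\subseteq[0,\dm]$, we average over $\mathcal D_n$ instead. Then \eqref{eq:frob} and \eqref{eq:finite} hold with $|\mathcal D_n|$ in place of $\dm+1$.
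\end{remark}

\section{Achievability}\label{sec:ach}

In this section we assume that $\dm/n\to0$ and that the gain conditions of \cite{SKM} hold:
\begin{align}\label{eq:gain}
p_\sR(\mS)\ge p_\sD(\mS^+)\qquad\text{for all nonempty }\mS\subseteq[1,K].
\end{align}
We treat source coding and channel coding in turn, and then connect them.

{\em Source Coding}: We quote the Slepian--Wolf theorem \cite{SW}, \cite{Cover}. If $R_\mS>H(U_\mS|U_{\mS^c})$ for all nonempty $\mS\subseteq[1,K]$, then each $U_\ell^n$ can be mapped to one of at most $e^{nR_\ell}$ indices so that $U^n$ is recovered from the $K$ indices with probability tending to one.

{\em Channel Coding}: A channel code is a code as in Definition~\ref{def:code}, with independent uniform messages in place of the source blocks.

\begin{lemma}\label{lem:channel}
Assume \eqref{eq:gain} and $\dm/n\to0$. Let $R_1,\dots,R_K\ge0$ satisfy $R_\mS<C(\mS)$ for all nonempty $\mS\subseteq[1,K]$. Then there are channel codes with at least $e^{nR_\ell}$ messages for node $\ell$ whose error probability, summed over all delay vectors, tends to zero. Their decoders do not use the delays.
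\end{lemma}

\begin{IEEEproof}
Choose an integer $B\ge1$ and $\epsilon\in(0,1)$ such that, with $q_r(\mJ)=p_r(\mJ)/(1+\epsilon)$,
\begin{align}\label{eq:slack}
\frac{B+1}{B}R_\mS+2\epsilon<\log\Big(1+\frac{q_\sD(\mS^+)}N\Big)\qquad\text{for all nonempty }\mS.
\end{align}
Put $L=\lfloor n/(B+1)\rfloor$, $k=L-\dm$ and $M_\ell=\lceil e^{nR_\ell/B}\rceil$. Note that $n/k\to B+1$.

{\em Encoding}: Let $\mathcal M=\prod_{\ell=1}^K[1,M_\ell]$. The messages form a sequence $w=(w_1,\dots,w_B)\in\mathcal M^B$, of which node $\ell$ holds the $\ell$th coordinates. Set $w_0=w_{B+1}=(1,\dots,1)$. For $\alpha,\beta\in\mathcal M$, let
\begin{align*}
c(\alpha,\beta)=\big(c_1(\alpha_1,\beta_1),\dots,c_K(\alpha_K,\beta_K),c_{K+1}(\alpha)\big),
\end{align*}
where all words $c_\ell(\cdot)\in\mathbb C^L$ are drawn independently, with i.i.d.\ $\mathcal{CN}(0,P_\ell/(1+\epsilon))$ entries. Block $b\in[1,B+1]$ consists of the input indices $[(b-1)L,bL-1]$. In this block the nodes send $c(w_{b-1},w_b)$, except that the relay uses its estimate of $w_{b-1}$. A word of energy above $LP_\ell$ is sent as zero, and unused input symbols are zero. Thus the power constraints always hold.

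{\em Decoding}: Window $b$ consists of the $k$ output times $[(b-1)L+\dm,bL-1]$. Whatever the delays, only block $b$ contributes to this window. A word $x$ with delay $t$ appears there as
\begin{align*}
x\langle t\rangle=(x[\dm-t],\dots,x[L-1-t]).
\end{align*}
On observing $y\in\mathbb C^k$ in a window, receiver $r$ {\em accepts} a tuple of words $(x_1,\dots,x_{K+1})$ if some $d'\in[0,\dm]^{K+1}$ satisfies
\begin{align}\label{eq:test}
1-\epsilon\le\frac{\big|y-\sum_{\ell\notin\mJ}g_{\ell r}\,x_\ell\langle d'_\ell\rangle\big|^2}{k\,(N+q_r(\mJ))}\le1+\epsilon\qquad\text{for all }\mJ\subseteq[1,K+1].
\end{align}
For $b=1,\dots,B$, the relay estimates $w_b$ as the unique $\beta$ for which it accepts $c(w_{b-1},\beta)$ in window $b$. This window ends before block $b+1$ starts, as \eqref{eq:relay} requires. For $b=B+1,\dots,2$, the destination estimates $w_{b-1}$ as the unique $\alpha$ for which it accepts $c(\alpha,w_b)$ in window $b$. Each receiver uses its previous estimate for the argument held fixed, and outputs a default value if there is no unique choice.

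{\em Error analysis}: Fix $w$ and $d$. Consider the outputs that would result if $c(w_{b-1},w_b)$ were sent unaltered in every block $b$. For these outputs, define three events:
\begin{enumerate}
\item some word sent by a node $\ell$ has energy above $LP_\ell$;
\item in some decoding step, the true tuple is not accepted;
\item in some decoding step, with the fixed argument correct, a false candidate is accepted.
\end{enumerate}
If none occurs, forward induction shows that the relay decodes correctly and that the actual outputs are the ones just described. Backward induction then shows that the destination recovers $w$.

For the true tuple and $d'=d$, the vector in the numerator of \eqref{eq:test} has i.i.d.\ $\mathcal{CN}(0,N+q_r(\mJ))$ entries. By the Chernoff bound for sums of i.i.d.\ exponential variables, events 1) and 2) therefore have probability exponentially small in $n$.

For event 3), fix a decoding step, a vector $d'$, and a candidate that is wrong exactly in the coordinates $\mS\ne\emptyset$. Its words $x_\ell$ are codebook entries other than the true ones precisely for $\ell\in\mJ$, where $\mJ=\mS$ at the relay and $\mJ=\mS^+$ at the destination. In both cases $q\triangleq q_r(\mJ)\ge q_\sD(\mS^+)$, by \eqref{eq:gain}. The vectors
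\begin{align*}
Q=y-\sum_{\ell\notin\mJ}g_{\ell r}\,x_\ell\langle d'_\ell\rangle,\qquad G=\sum_{\ell\in\mJ}g_{\ell r}\,x_\ell\langle d'_\ell\rangle
\end{align*}
are independent, and $G$ has i.i.d.\ $\mathcal{CN}(0,q)$ entries. Condition \eqref{eq:test} for the sets $\mJ$ and $\emptyset$ requires $|Q|^2\ge k(1-\epsilon)(N+q)$ and $|Q-G|^2\le k(1+\epsilon)N$. For every $Q$ meeting the first requirement,
\begin{align*}
\Pr\big[\,|Q-G|^2\le k(1+\epsilon)N\,\big|\,Q\big]
&\stackrel{\rm(a)}{\le}e^{k(1+\epsilon)}\,\E\big[e^{-|Q-G|^2/N}\,\big|\,Q\big]\\
&\stackrel{\rm(b)}{=}e^{k(1+\epsilon)}(1+q/N)^{-k}e^{-|Q|^2/(N+q)}\\
&\le e^{2k\epsilon}(1+q/N)^{-k},
\end{align*}
where (a) is Markov's inequality and (b) is the convolution of two Gaussian densities. A union bound over decoding steps, vectors $d'$ and candidates bounds the probability of event 3) by
\begin{align*}
2B(\dm+1)^{K+1}\sum_{\mS\ne\emptyset}\Big(\prod_{\ell\in\mS}M_\ell\Big)e^{2k\epsilon}\Big(1+\frac{q_\sD(\mS^+)}N\Big)^{-k}.
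\end{align*}
This is exponentially small by \eqref{eq:slack}, since $k^{-1}\log M_\ell\to\frac{B+1}BR_\ell$.

These bounds are uniform in $w$ and $d$, and there are only polynomially many $d$. So the error probability, averaged over $w$ and the codebook and summed over $d$, tends to zero. Some fixed codebook does at least as well as the average.
\end{IEEEproof}

To connect the two codes, we need one rate vector that suits both. This is a classical consequence of submodularity (cf.\ Han \cite{Han}). Recall that $\psi$ is {\em submodular} if $\psi(\mS)+\psi(\mT)\ge\psi(\mS\cup\mT)+\psi(\mS\cap\mT)$, and that $\phi$ is {\em supermodular} if $-\phi$ is submodular. The next lemma is Frank's sandwich theorem \cite{Frank}; the Appendix recalls a proof by induction.

\begin{lemma}\label{lem:sandwich}
Let $\phi$ be supermodular and $\psi$ submodular on the subsets of $[1,K]$, with $\phi\le\psi$ and $\phi(\emptyset)=0$. Then some $\rho\in\mathbb R^K$ satisfies $\phi(\mS)\le\sum_{\ell\in\mS}\rho_\ell\le\psi(\mS)$ for all $\mS$.
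\end{lemma}

\begin{lemma}\label{lem:ach}
Assume \eqref{eq:gain} and $\dm/n\to0$. If $H(U_\mS|U_{\mS^c})<C(\mS)$ for all nonempty $\mS\subseteq[1,K]$, then the source can be reliably sent by separate source and channel coding.
\end{lemma}

\begin{IEEEproof}
The function $\phi(\mS)=H(U_\mS|U_{\mS^c})=H(U_{[1,K]})-H(U_{\mS^c})$ is supermodular because entropy is submodular. The function $\psi(\mS)=C(\mS)-2\eta|\mS|$ is submodular because the logarithm is concave, and $\phi\le\psi$ for small $\eta>0$. Take $\rho$ from Lemma~\ref{lem:sandwich} and set $R_\ell=\rho_\ell+\eta$. Then
\begin{align*}
H(U_\mS|U_{\mS^c})<R_\mS<C(\mS)\qquad\text{for all nonempty }\mS.
\end{align*}
Take a Slepian--Wolf code and a channel code from Lemma~\ref{lem:channel} at these rates.

The source indices need not be independent or uniform, and we correct for this by the usual dithering. Identify each message set with a cyclic group containing the corresponding source indices, and add an independent uniform offset to each index. The resulting messages are independent and uniform, so the channel error probability, summed over $d$, tends to zero. Some fixed choice of offsets does at least as well. Fixed offsets merely relabel the indices of the source code. The overall error probability is at most the sum of the source and channel error probabilities, so $P_e^n\to0$.
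\end{IEEEproof}

\section{Separation Theorem}\label{sec:sep}

Lemmas~\ref{lem:converse} and~\ref{lem:ach} together give the theorem of Saffar, Badiei Khuzani and Mitran.

\begin{theorem}\label{thm:main}
Consider a Gaussian TA-MARC with $\dm(n)\to\infty$ and $\dm(n)/n\to0$. For arbitrary gains, a finite-alphabet memoryless source can be reliably sent only if
\begin{align}\label{eq:main}
H(U_\mS|U_{\mS^c})\le\log\left(1+\frac{|g_{(K+1)\sD}|^2P_{K+1}+\sum_{\ell\in\mS}|g_{\ell\sD}|^2P_\ell}{N}\right)
\end{align}
for all $\mS\subseteq[1,K]$. If the gain conditions \eqref{eq:gain} hold and \eqref{eq:main} is strict for every nonempty $\mS$, then the source can be reliably sent by separate source and channel coding.
\end{theorem}

In \cite{SKM} the same inequalities are indexed by the sets $\mS^+$. The converse above lets the destination know the delays, while the codes of Section~\ref{sec:ach} do not use them, so the theorem holds under either assumption. Taking $P_{K+1}=0$ and $g_{\ell\sR}=g_{\ell\sD}$ for $\ell\le K$ silences the relay and satisfies \eqref{eq:gain}. This recovers the separation theorem for the $K$-user time-asynchronous Gaussian MAC with arbitrary gains.

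\section{Conclusion}\label{sec:concl}

We have reproved the outer bound of \cite{SKM} for delay spreads that are unbounded but sublinear in the block length, together with its tightness under the gain conditions \eqref{eq:gain}. The converse rests on two facts about random delays: the centered delayed codewords are orthogonal, and the average delay matrix has squared Frobenius norm $n/(\dm+1)$. Lemma~\ref{lem:key} turns these facts directly into the outer bound.

\appendix[Proof of Lemma~\ref{lem:sandwich}]

We eliminate one coordinate at a time. The case $K=0$ is trivial. For $K\ge1$ and $\mS,\mT\subseteq[1,K-1]$, write $\mS+K$ for $\mS\cup\{K\}$. Then
\begin{align}
\phi(\mS+K)+\phi(\mT)&\le\phi((\mS\cup\mT)+K)+\phi(\mS\cap\mT)\nonumber\\
&\le\psi((\mS\cup\mT)+K)+\psi(\mS\cap\mT)\le\psi(\mS)+\psi(\mT+K).\label{eq:uncross}
\end{align}
Set $\rho_K=\min_\mT[\psi(\mT+K)-\phi(\mT)]$ and
\begin{align*}
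\phi'(\mS)=\max\{\phi(\mS),\phi(\mS+K)-\rho_K\},\qquad
\psi'(\mS)=\min\{\psi(\mS),\psi(\mS+K)-\rho_K\}.
\end{align*}
The choice of $\rho_K$ gives $\phi(\mS)\le\psi(\mS+K)-\rho_K$, and \eqref{eq:uncross} gives $\phi(\mS+K)-\rho_K\le\psi(\mS)$. Hence $\phi'\le\psi'$. Also $\phi(\{K\})+\phi(\mT)\le\phi(\mT+K)\le\psi(\mT+K)$ for every $\mT$, so $\phi(\{K\})\le\rho_K$ and $\phi'(\emptyset)=0$.

To see that $\psi'$ is submodular, apply the submodularity of $\psi$ to the two sets attaining the minima in $\psi'(\mS)$ and $\psi'(\mT)$. Their union and intersection together contain $K$ as often as they do, so the multiples of $\rho_K$ match. In the same way, $\phi'$ is supermodular. By induction, there are $\rho_1,\dots,\rho_{K-1}$ with $\phi'(\mS)\le\sum_{\ell\in\mS}\rho_\ell\le\psi'(\mS)$ for all $\mS\subseteq[1,K-1]$. These are exactly the required inequalities for $\mS$ and $\mS+K$.

\end{document}
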